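\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\mf}{\mathfrak}
\newcommand{\mc}{\mathcal}
\newcommand{\cyc}{\mathop{\mathfrak S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}

\begin{document}

\title{A Berger-type classification for the holonomy of Amari connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to scalar factors, all irreducible restricted holonomy groups
of the Amari connections $\nabla^{(a)}$, $a\neq0$, of regular statistical models
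of dimension at least nine. They are the Riemannian holonomy groups, the
structure groups of the simple real Lie algebras with a grading
$\mf g_{-1}\oplus\mf g_0\oplus\mf g_1$, and the groups $U(p,q)$, $Sp(2m,\R)$ and
$Sp(2m,\CC)$. Each is attained by a model on a finite sample space. In
particular, there are $27$-parameter models with holonomy $E_{6(6)}$ and
$E_{6(-26)}$, whose metric and connection are given by explicit polynomials.
Positivity of the Fisher metric excludes all the remaining irreducible
holonomies of torsion-free connections. These include the special symplectic
groups, such as $E_7$ in dimension $56$, and the noncompact hypercomplex and
quaternionic K\"ahler groups. The result identifies the irreducible geometric
structures that exponential or mixture parallel transport can preserve.
\end{abstract}

\section{Introduction}

Parallel transport by an Amari connection need not preserve the Fisher metric.
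Its holonomy group can therefore be noncompact, and Berger's Riemannian
classification \cite{Berger} does not apply. Yet the connection is not an
arbitrary torsion-free connection, because it has a torsion-free dual with
respect to a positive definite metric. We ask which holonomy groups survive
this constraint.

The question is prompted by a computation of Coatanhay and Dr\'emeau \cite{CD}.
For a two-parameter quotient of a CIR--OU model, they found restricted holonomy
$SO(2)$ at $a=0$ and $GL^+(2,\R)$ at every $a\neq0$. In that example, the metric
member of the Amari family is the only one that preserves any structure beyond
orientation. The general problem is to find what can lie between these two
extremes.

Previous work gives examples. The Levi--Civita holonomy of normal and
exponential families was studied in \cite{LSTJ}. Yeroshkin \cite{Yeroshkin}
considered the connection of a manifold with density, which is a statistical
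connection. He classified its holonomy in dimension two and realized
$SL(n,\R)$ and $SO_0(p,q)$ in all dimensions. For arbitrary torsion-free
connections, the irreducible holonomies were classified by Merkulov and
Schwachh\"ofer \cite{MS,Schw}, following Berger, Bryant and others
\cite{Bryant}. Their list contains every statistical holonomy, but does not
say which entries are statistical.

We settle this question, up to scalars, in dimension $n\geq9$. The center of an
irreducible holonomy algebra $\mf h$ consists of real or complex scalars, so the
object to be determined is the semisimple part $[\mf h,\mf h]$ with its
representation. Theorem~\ref{thm:main} shows that the possibilities are exactly
\begin{equation}
\boxed{
\begin{array}{rcl}
\text{Riemannian type}&:&[\mf k,\mf k],\ \ \mf k
   \text{ an irreducible Riemannian holonomy},\\[1mm]
\text{graded type}&:&[\mf g_0,\mf g_0]\text{ on }\mf g_{-1},\ \
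   \mf g_{-1}\oplus\mf g_0\oplus\mf g_1\text{ simple},\\[1mm]
\text{unitary or symplectic type}&:&
   \mf{su}(p,q),\ \ \mf{sp}(2m,\R),\ \ \mf{sp}(2m,\CC).
\end{array}}
\end{equation}
The theorem includes locally symmetric connections.

The graded type is realized by one formula. Every convex potential $\psi$ on
$\mf g_{-1}$ with a nondegenerate minimum defines, near that minimum, a
statistical connection
\begin{equation}
  \nabla_xy=\partial_xy+[[x,d\psi],y].
\end{equation}
The underlying mechanism is known. Statistical structures are induced on
Lagrangian graphs in para-K\"ahler manifolds \cite{WongYang}, and Weyl
structures have an analogous description \cite{CapMettler}. For
$\mf g=\mf{sl}(n+1,\R)$ one obtains the constant-curvature manifolds of Kurose
\cite{Kurose}. What we add is the exact holonomy for a suitable cubic $\psi$.

Most of the work lies in the converse. The dual connection supplies an extra
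algebraic Bianchi identity. In the pseudo-Riemannian case this is the
compatibility relation between curvature and Codazzi tensors studied in
\cite{DerdzinskiShen,ManticaMolinari}. It does not suffice in general, because
several of the groups to be excluded contain Riemannian holonomy groups and
therefore admit compatible curvature tensors. For those groups we first
determine the form of the compatible curvature tensors, and then use the
differential Bianchi identity to show that the holonomy reduces.

Section~2 states the classification and reduces it to a list of cases.
Section~3 constructs the models. Sections~4--6 prove the obstructions, and the
calculation for one remaining family is placed in the appendix.

\section{Statistical holonomy and the classification}

All manifolds are connected and smooth. We write $V$ for a tangent space,
$n=\dim V$, $R$ for the curvature and $\mf h\subset\mf{gl}(V)$ for the holonomy
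algebra. We pass to the universal cover when convenient. The symbol $\cyc$
denotes the cyclic sum over $x,y,z$. The algebra $\mf{sp}(2m,\mathbb F)$ acts on
$\mathbb F^{2m}$ for $\mathbb F=\R,\CC$, and $\mf{sp}(p,q)$ acts on $\HH^{p+q}$.

\subsection{Statistical structures and their curvature}

A \emph{statistical manifold} $(M,g,\nabla)$ consists of a positive definite
metric and a torsion-free connection for which $C=\nabla g$ is totally
symmetric. On a regular model with Fisher metric $g$ and Amari--\v Cencov tensor
$T$, one has $\nabla^{(a)}g=aT$. Thus $(g,\nabla^{(a)})$ is a statistical
structure.

Conversely, L\^e's theorem states that every compact Riemannian manifold,
possibly with boundary, equipped with a symmetric cubic tensor has an immersion
into the open probability simplex of a finite set that induces both tensors
\cite{Le,AJLS}. Take $T=C/a$ and restrict to a compact domain large enough to
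carry the full holonomy algebra. It follows that, for fixed $a\neq0$, every
holonomy algebra of a statistical manifold is that of $\nabla^{(a)}$ for a model
on a finite sample space.

We will use two standard facts.

\begin{lemma}[Dual Bianchi identity]
On a statistical manifold,
\begin{equation}
  \cyc\, g(R(x,y)w,z)=0.
  \label{eq:dual}
\end{equation}
\end{lemma}

\begin{proof}
Symmetry of $C$ says that the $T^*M$-valued one-form $z\mapsto g(z,\cdot)$ is
$d^\nabla$-closed. Apply $d^\nabla$ once more.
\end{proof}

\begin{lemma}[Hermitian cubic forms vanish]
\label{lem:hermitian}
Let $J^2=-1$. A symmetric trilinear form with $C(x,Jy,Jz)=C(x,y,z)$ is zero. In
particular, if $J$ is parallel and $g$ is $J$-invariant, then $\nabla g=0$.
\end{lemma}

\begin{proof}
Moving $J$ from one argument to another changes the sign. Three such moves give
$C(Jx,y,z)=-C(Jx,y,z)$.
\end{proof}

\subsection{Statement of the classification}

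\begin{theorem}[Irreducible holonomy of Amari connections]
\label{thm:main}
Let $n\geq9$ and $a\neq0$. A subalgebra $\mf s\subset\mf{gl}(n,\R)$ equals
$[\mf h,\mf h]$, where $\mf h$ is the irreducible holonomy algebra of
$\nabla^{(a)}$ on some regular statistical model, if and only if it is conjugate
to one of the following:
\begin{enumerate}
\item[(i)] $[\mf k,\mf k]$, where $\mf k\subset\mf{so}(n)$ is an irreducible
Riemannian holonomy algebra;
\item[(ii)] $[\mf g_0,\mf g_0]$ acting on $\mf g_{-1}$, where
$\mf g=\mf g_{-1}\oplus\mf g_0\oplus\mf g_1$ is a graded simple real Lie algebra;
\item[(iii)] $\mf{su}(p,q)$, $\mf{sp}(2m,\R)$ or $\mf{sp}(2m,\CC)$ in its standard
representation.
\end{enumerate}
Every case occurs for a model on a finite sample space. The same list holds for
abstract statistical manifolds.
\end{theorem}

By the classification of graded simple Lie algebras \cite{KobayashiNagano},
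class (ii) consists of the following representations, with $\mathbb F=\R,\CC$
and $\mathbb D=\R,\CC,\HH$.
\begin{center}
\begin{tabular}{ll}
\hline
$\mf s$ & $V$\\
\hline
$\mf{sl}(p,\mathbb D)\oplus\mf{sl}(q,\mathbb D)$, $p,q\geq1$
  & $p\times q$ matrices over $\mathbb D$\\
$\mf{so}(p,q)$; \ $\mf{so}(m,\CC)$ & $\R^{p+q}$; \ $\CC^m$\\
$\mf{sl}(m,\mathbb F)$ & $S^2\mathbb F^m$ or $\Lambda^2\mathbb F^m$\\
$\mf{sl}(m,\CC)$ & Hermitian matrices\\
$\mf{sl}(m,\HH)$ & Hermitian or skew-Hermitian matrices\\
$\mf{so}(5,5)$, $\mf{so}(1,9)$; \ $\mf{so}(10,\CC)$ & $\R^{16}$; \ $\CC^{16}$\\
$\mf e_{6(6)}$, $\mf e_{6(-26)}$; \ $\mf e_6^{\CC}$ & $\R^{27}$; \ $\CC^{27}$\\
\hline
\end{tabular}
\end{center}
Thus, for $n\geq9$, the three forms of $\mf e_6$ in the table are the only
noncompact exceptional Lie algebras that occur as simple factors of an
irreducible statistical holonomy.

\subsection{Reduction to the affine list}

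We use the classification of \cite{MS,Schw} in the form tabulated in \cite{BB}.
That form includes two families with complex scalars which are absent from the
original tables of \cite{MS}; they appear in (d) and (e) below. A
\emph{special symplectic} algebra here means a proper, absolutely irreducible,
non-symmetric holonomy algebra in $\mf{sp}(V)$, over $\R$ or $\CC$.

\begin{theorem}[Irreducible affine holonomies \cite{MS,Schw,BB}]
\label{thm:affine}
Let $\mf h$ be the irreducible holonomy algebra of a torsion-free connection
that is not locally symmetric, in real dimension $n\geq9$. Then $[\mf h,\mf h]$
belongs to class (ii) or (iii), or $\mf h$ is one of the following:
\begin{enumerate}
\item[(a)] $\mf{sl}(2,\CC)\oplus\mf{sp}(2m,\CC)$ on $\CC^{4m}$, $\mf g_2^{\CC}$ on
$\CC^7$, $\mf{spin}(7,\CC)$ on $\CC^8$, or a complex special symplectic algebra;
\item[(b)] $\mf{sp}(1)\oplus\mf{sp}(p,q)$ on $\HH^{p+q}$, or
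$\mf{sl}(2,\R)\oplus\mf{sp}(2m,\R)$ on $\R^{4m}$;
\item[(c)] a real special symplectic algebra, namely
$\mf{sl}(2,\R)\oplus\mf{so}(p,q)$ on $\R^{2(p+q)}$;
$\mf{sp}(1)\oplus\mf{so}^*(2m)$ on $\HH^m$;
$\mf{sp}(6,\R)$ on $\R^{14}$;
$\mf{sl}(6,\R)$, $\mf{su}(1,5)$, $\mf{su}(3,3)$ on $\R^{20}$;
$\mf{so}(6,6)$, $\mf{so}(2,10)$, $\mf{so}^*(12)$ on $\R^{32}$; or
$\mf e_{7(7)}$, $\mf e_{7(-25)}$ on $\R^{56}$;
\item[(d)] $\mf{sp}(p,q)$ on $\HH^{p+q}$, or $\mf z\oplus\mf{sl}(m,\HH)$ on
$\CC^{2m}$, with $\mf z$ a real subspace of $\CC$;
\item[(e)] $\mf z\oplus\mf{sl}(m,\R)$ on $\CC^m$, with $\mf z$ a real subspace of
$\CC$ not contained in $\R$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from the results below]
Class (i) is realized with $C=0$, class (ii) by Proposition~\ref{prop:graded},
and class (iii) by Propositions~\ref{prop:rotations} and~\ref{prop:spC}. L\^e's
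theorem turns these structures into models.

For necessity, note that a compact holonomy algebra of a torsion-free
connection is a Riemannian holonomy algebra.
Proposition~\ref{prop:symmetric} shows that a locally symmetric connection
falls in (i)--(iii) or in case (d). Cases (a), (c) and (e) are excluded by
Propositions~\ref{prop:complex}, \ref{prop:symplectic} and~\ref{prop:realtwist}.
In case (b), Proposition~\ref{prop:QK} forces compactness. In case (d),
Propositions~\ref{prop:untwist} and~\ref{prop:hypercomplex} do the same.
\end{proof}

\section{Realization of the listed groups}

\subsection{Graded Lie algebras and a cubic potential}

Let $\mf g=\mf g_{-1}\oplus\mf g_0\oplus\mf g_1$ be a graded simple real Lie
algebra, with Killing form $\kappa$ and grading element $\mathsf E\in\mf g_0$.
The algebra $\mf g_0$ acts faithfully and irreducibly on $V=\mf g_{-1}$, and
$\kappa$ identifies $\mf g_1$ with $V^*$. For a function $\psi$ on $V$, put
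$p=d\psi:V\to\mf g_1$ and define
\begin{equation}
  \nabla_xy=\partial_xy+[[x,p],y],
  \qquad
  g(x,y)=\partial^2\psi(x,y)-\tfrac12\kappa([p,x],[p,y]).
  \label{eq:graded}
\end{equation}

\begin{proposition}[Polynomial structures of graded type]
\label{prop:graded}
Let $n\geq3$ and, in any linear coordinates on $V$, let
\[
  \psi(u)=\tfrac12\sum_iu_i^2+\sum_iu_i^3+\Bigl(\sum_iu_i\Bigr)^3 .
\]
Near the origin, \eqref{eq:graded} is a statistical structure with holonomy
algebra $\mf g_0\cap\mathsf E^\perp$. This algebra is irreducible and has
semisimple part $[\mf g_0,\mf g_0]$.
\end{proposition}

\begin{proof}
The connection is torsion-free because $[V,V]=0$, and $g$ is positive definite
near $0$. The Maurer--Cartan form of the map $u\mapsto\exp(u)\exp(p(u))$ is
\[
  du+[du,p]+\vartheta,
  \qquad
  \vartheta=dp+\tfrac12[p,[p,du]].
\]
Here $[du,p]$ is the connection form and $g(x,y)=\kappa(\vartheta x,y)$. The
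$\mf g_1$-component of the Maurer--Cartan equation is $d^\nabla\vartheta=0$, so
$C$ is symmetric. The $\mf g_0$-component is
$R(x,y)=[y,\vartheta x]-[x,\vartheta y]$. Hence, for $A\in\mf g_0$,
\begin{align}
  \kappa(A,R(x,y))&=g(x,Ay)-g(Ax,y),\label{eq:gradedR}\\
  \kappa(A,(\nabla_zR)(x,y))&=C(z,x,Ay)-C(z,Ax,y).\label{eq:gradedDR}
\end{align}
Since $\mathsf E$ acts as a scalar, \eqref{eq:gradedR} and the Ambrose--Singer
theorem place $\mf h$ in the ideal $\mf g_0\cap\mathsf E^\perp$.

At the origin $p=0$, so
\[
  C(z,x,y)=6\sum_iz_ix_iy_i+6\sigma(z)\sigma(x)\sigma(y),
  \qquad \sigma(z)=\sum_iz_i .
\]
Suppose that $A$ is $\kappa$-orthogonal to $\mf h$. Then \eqref{eq:gradedDR}
vanishes. Taking $\sigma(z)=0$ gives $z_iA_{ij}=z_jA_{ji}$, so $A$ is diagonal
because $n\geq3$. Taking $\sigma(z)\neq0$ then gives $A_{ii}=A_{jj}$. Thus
$A\in\R\mathsf E$, and $\mf h=\mf g_0\cap\mathsf E^\perp$. The last assertion
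follows from $\mf g_0=\mf h\oplus\R\mathsf E$.
\end{proof}

\subsection{Gluing through dually flat regions}

Call $X\in\mf{gl}(n,\R)$ a \emph{plane rotation} if it has rank two and
$X^3=-X$. Different plane rotations need not preserve a common metric.

\begin{proposition}[Algebras generated by plane rotations]
\label{prop:rotations}
Every Lie algebra generated by plane rotations $X_1,\dots,X_r$ is the holonomy
algebra of a statistical manifold. In particular, this holds for
$\mf{sp}(2m,\R)$ and $\mf u(p,q)$.
\end{proposition}

\begin{proof}
Choose linear coordinates $(t,y)\in\R\times\R^{n-1}$ whose $t$-axis lies in no
$\ker X_j$. Choose Euclidean metrics $G_j$ for which $X_j$ is skew. Let
\[
  G(t)=\begin{pmatrix}\alpha''(t)&\beta'(t)^\top\\ \beta'(t)&D(t)\end{pmatrix}
\]
be a smooth path of positive definite matrices, equal to $G_j$ for
$|t-j|\leq1/3$. The Hessian of $\alpha(t)+\beta(t)^\top y+\frac12y^\top D(t)y$
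equals $G(t)$ on the axis, and equals $G_j$ on the slab $|t-j|\leq1/3$. With the
flat connection, it defines a statistical structure on a thin tube around the
segment $0\leq t\leq r+1$.

In the $j$th slab write $G_j=|dz|^2+|dw|^2$ according to
$\R^n=\operatorname{im}X_j\oplus\ker X_j$. Replace the structure there by the
metric $e^{2f_j(z)}|dz|^2+|dw|^2$ and its Levi--Civita connection. Choose $f_j$
supported close to the projection of $(j,0)$, with nonzero Laplacian at that
point. For a thin tube, nothing changes near the ends of the slab. We therefore
obtain a smooth statistical structure.

Apply $\exp(f_jX_j^2)$ to the standard frame in the $j$th slab. In the resulting
global frame, the connection form is a multiple of $X_j$ in that slab and
vanishes between the slabs. Hence $\mf h$ lies in the algebra generated by the
$X_j$. The curvature at $(j,0)$ spans $\R X_j$, and transport along the axis
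conjugates it by exponentials of $X_1,\dots,X_{j-1}$. By Ambrose--Singer and
induction, every $X_j$ lies in $\mf h$.

Finally, the conjugates of a rotation of a symplectic plane span a nonzero
ideal of the simple algebra $\mf{sp}(2m,\R)$. The conjugates of a rotation of a
non-null complex line span an ideal of $\mf u(p,q)$. For $p+q\geq2$ this ideal is
neither central nor trace-free, so it is all of $\mf u(p,q)$.
\end{proof}

\subsection{The complex symplectic group}

\begin{proposition}[Deformation of a hyperk\"ahler metric]
\label{prop:spC}
The algebra $\mf{sp}(2m,\CC)$ is the holonomy algebra of a statistical manifold
of dimension $4m$.
\end{proposition}

\begin{proof}
Start from a real-analytic metric with holonomy $Sp(m)$ \cite{Calabi} and
curvature $R_0$. Take holomorphic Darboux coordinates $z$ and a K\"ahler
potential $K(z,\bar z)$, and extend it to a holomorphic function $K(z,\zeta)$.
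Latin and Greek subscripts denote derivatives in $z$ and $\zeta$. Put
$\Gamma_{ij}^l=K_{ij\alpha}K^{\alpha l}$, where $(K^{\alpha l})$ is the inverse of
$(K_{l\alpha})$. For $\zeta=\bar z$ these are the Christoffel symbols. Therefore
\[
  \Gamma_i\in\mf{sp}(2m,\CC),
  \qquad
  \partial_i\Gamma_j-\partial_j\Gamma_i+[\Gamma_i,\Gamma_j]=0,
\]
and both relations persist for all $\zeta$ by analytic continuation.

For a small, compactly supported real function $\psi$, define $\zeta(z)$ near
$\bar z$ by
\[
  K_i(z,\zeta(z))=K_i(z,\bar z)+\partial_i\psi .
\]
Set $\nabla=d+\Gamma_i(z,\zeta(z))\,dz^i$, $\vartheta_j=K_{j\alpha}\,d\zeta^\alpha$
and $g(x,y)=\operatorname{Re}\bigl(\vartheta_j(x)\,dz^j(y)\bigr)$. The form
$\operatorname{Re}(K_j\,dz^j)$ is exact, so $g$ is symmetric. It is positive
definite for small $\psi$. Moreover
\[
  d\vartheta_j=K_{ij\alpha}\,dz^i\wedge d\zeta^\alpha
  =\Gamma_{ij}^l\,dz^i\wedge\vartheta_l .
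\]
Thus $(g,\nabla)$ is statistical, $\mf h\subset\mf{sp}(2m,\CC)$, and
$R=\partial_\alpha\Gamma_i\,d\zeta^\alpha\wedge dz^i$.

Choose $z_1$ with $R_0(z_1)\neq0$. Near $z_1$ take
$\psi=t\operatorname{Re}\bigl(\ell(z-z_1)^2\bigr)$, where $t\neq0$ is small and
$\ell=\langle\cdot,v\rangle$ is complex linear. At $z_1$ we have
$d\zeta=d\bar z+t\bar v\,\ell$, so the $(2,0)$-part of $R$ is
\[
  t\bigl(\ell(y)R_0(x,\bar v)-\ell(x)R_0(y,\bar v)\bigr).
\]
If this vanished for every $v$, then $R_0(x,\bar v)=0$ whenever $x\perp v$. This
would give $R_0(x,\bar v)=\langle x,v\rangle A$ for some $A$, and Ricci flatness
would force $R_0(z_1)=0$. We may therefore choose $v$ so that $R$ is not of type
$(1,1)$.

With this choice $\nabla$ is not a K\"ahler connection, so $\mf h$ is not
compact. On the other hand, $\mf h$ contains $\mf{sp}(m)$, the local holonomy
outside the support of $\psi$. The compact real form is a maximal real
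subalgebra of $\mf{sp}(2m,\CC)$, which proves the claim.
\end{proof}

\section{Complex and pseudo-Riemannian obstructions}

The obstructions in this section follow from \eqref{eq:dual} at a single point.

\subsection{Complex algebras without prolongation}

The first prolongation of a complex algebra $\mf h\subset\mf{gl}(W)$ is the space
of complex linear maps $\phi:W\to\mf h$ with $\phi(x)y=\phi(y)x$. It vanishes for
all the algebras in case (a) \cite{KobayashiNagano}.

\begin{proposition}[Holomorphic curvature is not statistical]
\label{prop:complex}
A statistical connection whose holonomy lies in a complex linear algebra with
zero first prolongation is flat.
\end{proposition}

\begin{proof}
Write $V_\CC=W\oplus\overline W$ and let $x,y,z,w\in W$. The first Bianchi
identity gives $R(\bar x,\bar y)w=0$ and shows that $R(x,\bar y)w$ is symmetric
in $x,w$. By hypothesis, $R(x,\bar y)w=0$. Equation~\eqref{eq:dual} for
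$(x,y,\bar z)$ now reads $g(R(x,y)w,\bar z)=0$. Since $g$ pairs $W$ and
$\overline W$ positively, $R=0$.
\end{proof}

\subsection{A compatible involution}

Suppose that $\nabla$ preserves a nondegenerate symmetric form $\eta$. Identify
$\Lambda^2V$ with $\mf{so}(V,\eta)$, so that $R$ is a self-adjoint operator with
image in $\mf h$. Define
\[
  \mc J=\{A\in\End V:\ A\text{ is $\eta$-self-adjoint},\ \cyc R(x,y)Az=0\},
  \qquad L_AX=AX+XA .
\]
The first two assertions below are known
\cite{DerdzinskiShen,ManticaMolinari}; we include the short proofs.

\begin{lemma}[The compatible Jordan algebra]
\label{lem:jordan}
If $A\in\mc J$, then $L_A$ commutes with $R$, and $A^2\in\mc J$. On a statistical
manifold, $\mc J$ contains an involution $\theta$ such that
$\eta(\theta\cdot,\cdot)$ is positive definite.
\end{lemma}

\begin{proof}
The tensor $\eta(R(x,y)w,Az)$ has zero cyclic sums over $(x,y,w)$ and over
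$(x,y,z)$. Its skew-symmetrization in $w,z$ is therefore an algebraic curvature
tensor, and so has pair symmetry. This symmetry reads
\[
  R(Ax,y)+R(x,Ay)=AR(x,y)+R(x,y)A,
\]
which is the first assertion. In $\cyc R(x,y)Az=0$, replace each of $x,y,z$ in
turn by its image under $A$, and add. The displayed identity reduces the sum to
$2\cyc R(x,y)A^2z=0$.

Thus $\mc J$ is a Jordan algebra. Write $g=\eta(A\cdot,\cdot)$. Then $A\in\mc J$
by \eqref{eq:dual}, and $A$ is diagonalizable with nonzero real eigenvalues.
Take $\theta=\operatorname{sign}A$, which is a polynomial in $A$.
\end{proof}

We call $\eta(\theta\cdot,\cdot)$ the Euclidean metric and write $V_\pm$ for the
eigenspaces of $\theta$. For $X\in\mf{so}(V,\eta)$, the Euclidean adjoint is
$-\theta X\theta$, and $L_\theta^2X=2X+2\theta X\theta$.

\subsection{Quaternionic K\"ahler holonomy}

\begin{proposition}[Only the compact form occurs]
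\label{prop:QK}
If the holonomy algebra of a statistical manifold is as in case (b), then it is
$\mf{sp}(1)\oplus\mf{sp}(m)$.
\end{proposition}

\begin{proof}
Write $\mf h=\mf q\oplus\mf q'$, where $\dim\mf q=3$ and $\mf q'$ is the
centralizer of $\mf q$ in $\mf{so}(V,\eta)$. The standard decomposition of the
curvature \cite{Salamon82}, which depends only on the complexification, shows
that $R$ acts on $\mf q$ as a scalar $c$. We work at a point where $c\neq0$. Such
a point exists, since otherwise $\mf h\subset\mf q'$.

By Lemma~\ref{lem:jordan}, the eigenspace $\mf e=\ker(R-c)\subset\mf h$ is stable
under $L_\theta$ and under conjugation by $\theta$. Observe also that an element
$q+q'\in\mf h$ with scalar square lies in $\mf q$ or in $\mf q'$, because the
mixed term $2q\otimes q'$ must vanish.

Let $I\in\mf q$ satisfy $I^2=-1$. Then $\theta I\theta\in\mf h$ has square $-1$,
and $\tr(I\theta I\theta)<0$. Since $\mf q'$ is trace-orthogonal to $\mf q$, we
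get $\theta I\theta\in\mf q$. Such elements $I$ span $\mf q$, so $\theta$
normalizes $\mf q$ and $\mf q'$. The element $I+\theta I\theta$ is nonzero and
Euclidean skew. Replacing $I$ by a multiple of it, we may assume that $I$
commutes with $\theta$.

Now $I\theta=\frac12L_\theta I\in\mf e$ has square $-1$. If $I\theta\in\mf q$, then
$\theta$ is an $\eta$-self-adjoint element of $\R\oplus\mf q$. Hence
$\theta=\pm1$ and $\eta$ is definite, as claimed.

Suppose instead that $I\theta\in\mf q'$. An invertible $J\in\mf q$ anticommuting
with $I$ then anticommutes with $\theta$, and exchanges $V_+$ and $V_-$. An
element of $\mf h\cap\Lambda^2V_+$ commutes with $\theta$, so it has the form
$tI+q'$. It vanishes on $V_-$, and $q'$ commutes with $J$; hence $t$ determines
$q'$. It follows that $\mf h\cap\Lambda^2V_+$ is spanned by
$I_+=(I+I\theta)/2\in\mf e$.

The operator $R$ preserves $\Lambda^2V_+$, which is an eigenspace of $L_\theta$.
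Its restriction to $V_+$ is therefore a nonzero multiple of
$\omega_+\otimes\omega_+$, where $\omega_+$ is the nondegenerate two-form of
$I_+$. The Bianchi identity gives $\omega_+\wedge\omega_+=0$. This is impossible
because $\dim V_+=n/2\geq4$.
\end{proof}

\subsection{Locally symmetric connections}

\begin{proposition}[Symmetric holonomies]
\label{prop:symmetric}
If a statistical connection is locally symmetric with irreducible holonomy, then
$\mf h$ is compact or is one of $\mf{so}(p,q)$, $\mf u(p,q)$, $\mf{sp}(p,q)$ in
its standard representation.
\end{proposition}

\begin{proof}
Here $\mf h=\operatorname{im}R$, and the transvection algebra $\mf h\oplus V$ is
semisimple \cite[Ch.~XI]{KN}. Its Killing form supplies $\eta$. A skew
endomorphism annihilating $R$ extends to a derivation of $\mf h\oplus V$. This
derivation is inner, so the endomorphism lies in $\mf h$. We may assume that
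$\theta\neq\pm1$, since otherwise $\mf h$ is compact.

Let $A,B\in\mc J$ and $X\in\mf h$. Lemma~\ref{lem:jordan} gives
$AB+BA\in\mc J$ and $AX+XA\in\mf h$. Invariance of $R$ gives $[X,A]\in\mc J$.
Finally, $\operatorname{ad}[A,B]=[L_A,L_B]$ commutes with $R$, so
$[A,B]\in\mf h$. Consequently the associative algebra $\mc A$ generated by
$\mc J$ satisfies
\begin{equation}
  \mc A\subset\mf h\oplus\mc J .
  \label{eq:assoc}
\end{equation}
It is closed under the $\eta$-adjoint and the Euclidean adjoint, so it is
semisimple. The connected holonomy group normalizes $\mc A$ and fixes its
central idempotents. By irreducibility, $\mc A$ is simple.

The involution $\theta$ normalizes $\mf h$. If $X\in\mf h$ anticommutes with
$\theta$, then $2X\theta=[X,\theta]\in\mc J$, so $X\in\mc A$. Irreducibility
provides a nonzero $X$ of this kind.

Let $Y\in\mf h$. The derivation $\operatorname{ad}Y$ of $\mc A$ is inner and
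commutes with the $\eta$-adjoint. It is therefore induced by a skew element
$Y_0\in\mc A$, and $Y_0\in\mf h$ by \eqref{eq:assoc}. The difference $Z=Y-Y_0$
lies in $\mf h$ and commutes with $\mc A$. Then $Z\theta=\frac12L_\theta Z$ lies
in $\mf h$, and so does $[X,Z\theta]=2ZX\theta$. The last element anticommutes
with $\theta$, so it belongs to $\mc A$. The two-sided ideal
$\{U\in\mc A:ZU\in\mc A\}$ is thus nonzero, and $Z\in\mc A$.

We have shown that $\mf h=\mc A\cap\mf{so}(V,\eta)$. Hence $\mc A$ acts
irreducibly and equals $\End_{\mathbb D}V$ for $\mathbb D=\R,\CC$ or $\HH$. As
$\mathbb D$ commutes with $\theta$, its $\eta$-adjoint is its Euclidean adjoint,
namely standard conjugation. So $\eta$ is the real part of a
$\mathbb D$-Hermitian form, and $\mf h$ is the full unitary algebra of that form.
\end{proof}

\section{Special symplectic holonomy}

Let $\mf h\subset\mf{sp}(V,\omega)$ be as in case (c). We use the following facts
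from \cite[Section~2]{CS}, which hold over $\R$ and over $\CC$. There is an
invariant form $(\cdot,\cdot)$ on $\mf h$ that is a negative multiple of the
trace form on each simple ideal of $\mf h_\CC$. Define $x\circ y\in\mf h$ by
$(Z,x\circ y)=\omega(Zx,y)$. The $\mf h$-valued two-forms satisfying the first
Bianchi identity are exactly
\begin{equation}
  R_B(x,y)=2\omega(x,y)B+x\circ By-y\circ Bx,\qquad B\in\mf h,
\end{equation}
and $B$ is determined by $R_B$. Moreover, for a linear map $\phi:V\to\mf h$,
\begin{equation}
  \cyc R_{\phi(x)}(y,z)=0
  \quad\Longrightarrow\quad
  \phi(x)=x\circ\rho\ \text{ for some }\rho\in V.
  \label{eq:second}
\end{equation}
For $Z\in\mf h$, the definitions give
\[
  (R_B(x,y),Z)=\omega(x,M_B(Z)y),
  \qquad
  M_B(Z)=2(B,Z)-BZ-ZB .
\]

\subsection{A determinant rigidity principle}

\begin{lemma}[Compatible operators rescale the curvature]
\label{lem:det}
Let $0\neq B\in\mf h_\CC$. Then $R_B(x,\cdot)\neq0$ for every $x\neq0$. If
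$D\in GL(V_\CC)$ satisfies $\cyc R_B(x,y)Dz=0$, then
$R_B(Dx,Dy)=cR_B(x,y)$ for a constant $c\neq0$.
\end{lemma}

\begin{proof}
Let $e$ be a long root vector in a simple ideal, and complete it to an
$\mf{sl}_2$-triple $(e,h,f)$. The lowest eigenspace of $\operatorname{ad}h$ is
$\CC f$. Write $B=bf+(\text{terms of higher weight})$, so that $(B,e)=b(f,e)$.
In the weight grading of $V_\CC$, the operator $M_B(e)$ is block triangular with
diagonal part
\[
  b\bigl(2(f,e)-ef-fe\bigr).
\]
We have $(f,e)<0$, and $ef+fe$ has nonnegative eigenvalues. Hence
\begin{equation}
  \det M_B(e)=k\,(B,e)^n,
  \label{eq:det}
\end{equation}
where $k\neq0$ depends only on the ideal. The long root vectors of an ideal form
an irreducible variety that spans it. In particular, some $M_B(e)$ is
invertible, which proves the first assertion.

The form $R_B(D^{-1}\cdot,D^{-1}\cdot)$ satisfies the Bianchi identity, so it
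equals $R_{B'}$ for some $B'$. Therefore
\begin{equation}
  \det M_B(Z)=(\det D)^2\det M_{B'}(Z)\qquad(Z\in\mf h_\CC).
  \label{eq:detequal}
\end{equation}
By \eqref{eq:det} and irreducibility of the variety, the components of $B$ and
$B'$ in each simple ideal differ by a nonzero factor.

It remains to compare the two factors when
$\mf h_\CC=\mf{sl}_2\oplus\mf{so}_{n/2}$ and $B=B_1+B_2$ has two nonzero
components. Choose a root vector $e\in\mf{sl}_2$ with $b\neq0$, and let
$Z\in\mf{so}_{n/2}$. With $k_1=1-2(f,e)>1$,
\[
  M_B(e)=-k_1b-2eB_2,
  \qquad
  M_B(Z)=2(B_2,Z)-B_2Z-ZB_2-2B_1Z .
\]
Using $e^2=0$ and $\tr(eB_1B_2Z)=\frac b2\tr(B_2Z)$, we obtain
\[
  \tr\bigl(M_B(e)^{-1}M_B(Z)\bigr)
  =\frac1{k_1b}\Bigl[\Bigl(2-\frac2{k_1}\Bigr)\tr(B_2Z)-2n(B_2,Z)\Bigr].
\]
The bracket is a fixed positive multiple of $\tr(B_2Z)$. The left side is a
logarithmic derivative of $\det M_B$, so by \eqref{eq:detequal} it is the same for
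$B'$. Thus $B_2/b=B_2'/b'$, and $B'$ is a multiple of $B$.
\end{proof}

\subsection{The two differential Bianchi identities}

\begin{proposition}[No special symplectic statistical holonomy]
\label{prop:symplectic}
No statistical manifold has a holonomy algebra as in case (c).
\end{proposition}

\begin{proof}
Write $R=R_B$ and work on the open set where $B\neq0$. Put
$g=\omega(\cdot,A\cdot)$. The operator $A$ is invertible and $g$-skew, and
\eqref{eq:dual} says that $\cyc R(x,y)Az=0$. Lemma~\ref{lem:det} gives
$R(Ax,Ay)=cR(x,y)$. The Bianchi identity at $(A^jx,A^jy,A^jz)$ then gives
$\cyc R(x,y)A^jz=0$ for every $j\geq0$.

The lemma therefore applies to every invertible complex polynomial $P(A)$. If
$R(V_\mu,V_\nu)\neq0$ for two eigenspaces of $A$, then the corresponding constant
is $P(\mu)P(\nu)$. The values of $P$ on the spectrum are arbitrary nonzero
numbers, so only one unordered pair $\{\mu,\nu\}$ can occur. By the first
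assertion of the lemma, this pair contains every eigenvalue. Hence
\[
  A=\lambda J,\qquad \lambda>0,\qquad J^2=-1,\qquad R(Jx,Jy)=R(x,y).
\]

Let $x,y,z$ be of type $(1,0)$ for $J$. The vector $(\nabla_xJ)\bar z$ is also of
type $(1,0)$, and these vectors form a Lagrangian subspace. Thus
$C(x,y,\bar z)=d\log\lambda(x)\,g(y,\bar z)$. Symmetry in $x,y$ gives
$d\lambda=0$. Symmetry of $C$ now gives $(\nabla_xJ)y=(\nabla_yJ)x$ for all
vectors $x,y$.

Apply the differential Bianchi identity to both expressions $R=R_B$ and
$R=R_B(J\cdot,J\cdot)$. In the second, the derivatives of $J$ cancel. By
\eqref{eq:second} there are vectors $\rho,\rho'$ such that
\[
  \nabla_xB=x\circ\rho=(Jx)\circ\rho' .
\]
Pairing with $Z\in\mf h$ gives $Z\rho=-JZ\rho'$. If $Z^2=0$, it follows that
\[
  g(Z\rho',Z\rho')=-\lambda\,\omega(Z\rho',Z\rho)
  =\lambda\,\omega(\rho',Z^2\rho)=0 .
\]
So $\rho'$ is annihilated by every square-zero element of $\mf h$.

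Each algebra in case (c) has a simple ideal that is split or of Hermitian type.
Such an ideal contains a long root vector of its complexification, and this
vector acts with square zero in the listed representations. The square-zero
elements therefore span a nonzero ideal. Its common kernel is zero by
irreducibility, so $\rho'=0$.

Thus $\nabla B=0$ where $B\neq0$, and hence everywhere by continuity. A parallel
$B$ is central in the semisimple algebra $\mf h$. So $B=0$ and $\nabla$ is flat, a
contradiction.
\end{proof}

\section{Hypercomplex holonomy and complex scalars}

\subsection{The curvature equations}
\label{subsec:twist}

In cases (d) and (e) we have $\mf h\subset\mf l\oplus\R J$, where $J$ is a complex
structure and $\mf l$ is $\mf{gl}(m,\HH)$ or $\mf{gl}(m,\R)$. Write
\[
  V_\CC=E\otimes\CC^2=E_+\oplus E_-,\qquad \mf l_\CC=\mf{gl}(E),\qquad
  J|_{E_\pm}=\pm i .
\]
Here $\dim E=n/2\geq5$. For $a\in E$, let $a_\pm$ be its copies in $E_\pm$. Let
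$FJ$ be the $\R J$-component of $R$. The two-form $F$ is closed.

For $x,y\in E_+$, the Bianchi identity shows that $R(x,y)$ vanishes on $E_-$. It
therefore acts on $E_+$ as the scalar $2iF(x,y)$, and the Bianchi identity on
$E_+$ makes this scalar zero. Thus $R(E_\pm,E_\pm)=0$. Define
\[
  R(a_+,b_-)c_+=\rho(a,b,c)_+,\qquad f(a,b)=2iF(a_+,b_-).
\]
Then $R(a_+,b_-)c_-=(\rho(a,b,c)-f(a,b)c)_-$. The remaining Bianchi identities
say that $\rho(a,b,c)$ is symmetric in $a,c$ and that
\begin{equation}
  \rho(a,b,c)-\rho(a,c,b)=f(a,b)c-f(a,c)b .
  \label{eq:star}
\end{equation}
Alternating \eqref{eq:star} shows that $f$ is symmetric. Hence
$\Psi(a,b,c)=\rho(a,b,c)+f(a,c)b$ is totally symmetric.

Put $\gamma(a,b)=g(a_+,b_-)$ and $\delta(a,b)=g(a_+,b_+)$.
Equation~\eqref{eq:dual} gives
\begin{equation}
  \gamma(\rho(a,b,c),d)=\gamma(\rho(a,d,c),b),
  \qquad
  \delta(\rho(a,b,c),d)=\delta(\rho(d,b,c),a).
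  \label{eq:gammadelta}
\end{equation}
Pair \eqref{eq:star} with $\gamma(\cdot,d)$ and alternate in $b,c,d$. The left
side vanishes, so
\begin{equation}
  f(a,\cdot)\wedge\gamma_{\mathrm{skew}}=0\qquad\text{for all }a\in E.
  \label{eq:wedge}
\end{equation}

\begin{proposition}[Removal of the complex scalars]
\label{prop:untwist}
A statistical holonomy algebra as in case (d) lies in $\mf{gl}(m,\HH)$.
\end{proposition}

\begin{proof}
The average of $g$ over the unit quaternions is a positive definite form
$g_0=\varpi\otimes\epsilon$. Here $\epsilon$ is the area form of $\CC^2$ and
$\varpi$ is a symplectic form on $E$. The remainder $g-g_0$ is symmetric on $E$,
so $\gamma_{\mathrm{skew}}=\varpi$. Equation~\eqref{eq:wedge} gives $f=0$, and
the Ambrose--Singer theorem gives the claim.
\end{proof}

\subsection{Positivity forces compact holonomy}

\begin{proposition}[Hypercomplex statistical holonomy]
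\label{prop:hypercomplex}
If the holonomy algebra of a statistical manifold of dimension $4m\geq12$ is one
of $\mf{gl}(m,\HH)$, $\mf{sl}(m,\HH)$, $\mf{sp}(p,q)$, then it is $\mf{sp}(m)$.
\end{proposition}

\begin{proof}
The connection is the Obata connection of a hypercomplex structure
$I_1,I_2,I_3$. It is real analytic by the twistor construction
\cite{Salamon86}, so every connected open subset has holonomy algebra $\mf h$.
We may thus shrink $M$ freely. In particular, we assume that $R\neq0$ and that
all ranks and multiplicities below are constant.

\emph{Step 1: the curvature quartic.}
By Section~\ref{subsec:twist} with $f=0$,
\[
  R(a\otimes u,b\otimes v)(c\otimes w)=\epsilon(u,v)\,\Psi(a,b,c)\otimes w .
\]
Apply \eqref{eq:dual} with $x=a\otimes v$ and $z=d\otimes v$. It shows that
$g(\Psi(a,b,c)\otimes u,d\otimes v)$ is totally symmetric in $a,b,c,d$ for all
$u,v$. Write
\[
  g=g_0+\sum_{j=1}^3 g_0(I_jZ_j\cdot,\cdot),
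\]
with $Z_j$ quaternionic linear and $g_0$-skew. Then both
$Q(a,b,c,d)=\varpi(\Psi(a,b,c),d)$ and $Q(a,b,c,Z_jd)$ are totally symmetric.

Let $E_N$ be the kernel of $Q$. The span $E_S$ of the values of $\Psi$ is its
$\varpi$-orthogonal space. Let $N,S\subset V$ be the corresponding quaternionic
subspaces. Positivity of $g_0$ gives $V=N\oplus S$, and the total symmetry above
gives $g(S,N)=0$. In particular, each $Z_j$ preserves $S$.

\emph{Step 2: splittings of the quartic.}
Suppose that $E_S=E'\oplus E''$ smoothly, with $\Psi(E',E'',\cdot)=0$. We claim
that $\mc F=(E_N\oplus E')\otimes\CC^2$ is autoparallel.

The spans $U'$ of $\Psi(E',E',E')$ and $U''$ of $\Psi(E'',E'',E'')$ meet trivially,
since their intersection is $\varpi$-orthogonal to $E$. Let $x,w$ be sections of
$\mc F$ and $y,z$ sections of $E''\otimes\CC^2$. The differential Bianchi identity
applied to $w$ becomes
\[
  R(y,z)\nabla_xw+R(\nabla_yz,x)w+R(x,\nabla_zy)w=0 .
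\]
The first term lies in $U''\otimes\CC^2$ and the other two in $U'\otimes\CC^2$.
Hence $R(y,z)\nabla_xw=0$ for all $y,z$, which means that $\nabla_xw\in\mc F$.

\emph{Step 3: the metric is Hermitian on $S$.}
The operator $Z_j$ is semisimple, and $Q$ splits as a direct sum over its
eigenspaces $E_\mu\subset E_S$. Since $Z_j$ is $\varpi$-skew,
\[
  0\neq\Psi(E_\mu,E_\mu,E_\mu)\subset E_{-\mu}.
\]
Step 2 with $E'=E_\mu$ gives $R(\mc F,\mc F)\mc F\subset\mc F$, so $\mu=0$. Thus
$g=g_0$ on $S$. Every $R(x,y)$ is consequently $g$-skew, and the Ricci identity
shows that $\nabla C$ is totally symmetric.

\emph{Step 4: the cubic form.}
For every $u$, the form $C(u,\cdot,\cdot)|_S$ is invariant under the $I_j$.
Lemma~\ref{lem:hermitian} gives $C(S,S,S)=0$. For a section $z$ of $N$, the
differential Bianchi identity reads
\begin{equation}
  \nabla_z(R(x,y))=R([z,x],y)+R(x,[z,y]).
  \label{eq:alongN}
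\end{equation}
So the span $\mf r$ of the curvature endomorphisms is parallel along $N$. The
same then holds for its image $S$ and its kernel $N$, whence $C(N,N,S)=0$.

For $z\in N$ write $C(z,\cdot,\cdot)|_S=g(K_z\cdot,\cdot)$. The operator $K_z$ is
self-adjoint and quaternionic linear. Differentiating the $g$-skewness of $\mf r$
along $z$ shows that $K_z$ commutes with $\mf r$. Hence $K_z$ can be moved from
any argument of $Q$ to any other. Two operators $K,K'$ with this property
commute, because
\[
  Q(KK'a,b,c,d)=Q(a,Kb,K'c,d)=Q(K'Ka,b,c,d).
\]
Choose a nonzero joint eigenbundle $S'$ of the $K_z$, with eigenvalue
$\varphi(z)$. Let $S''$ be its orthogonal complement in $S$. Then $Q$ splits over
$S'\oplus S''$. Extend $\varphi$ by zero on $S$. We have shown that
\begin{equation}
  C(x,y,w)=\varphi(x)g(y,w)+\varphi(y)g(x,w)+\varphi(w)g(x,y)
  \label{eq:Cform}
\end{equation}
whenever at least one argument lies in $S'$.

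\emph{Step 5: a form parallel along $S'$.}
Put $h(u,w)=(\nabla_u\varphi)(w)$. For $x\in S'$ and arbitrary $u,w$,
differentiation of \eqref{eq:Cform} gives
\[
  (\nabla_uC)(x,x,w)
  =2h(u,x)g(x,w)+\bigl(h(u,w)+\varphi(u)\varphi(w)\bigr)g(x,x).
\]
The left side is symmetric in $u,w$. Since $\dim S'\geq4$, we can take $x\neq0$
orthogonal to $u$ and $w$, so $h$ is symmetric. For general $x\in S'$ the
identity then gives $h(x,\cdot)=\lambda g(x,\cdot)$, for a function $\lambda$.

The form $\varphi$ annihilates the image of $R$. Thus, for $u,x,y\in S'$,
\[
  0=(\nabla_uh)(x,y)-(\nabla_xh)(u,y)=d\lambda(u)g(x,y)-d\lambda(x)g(u,y),
\]
and $d\lambda|_{S'}=0$.

If $\varphi$ vanishes identically, put $\eta=g$. Otherwise shrink to a set where
$\varphi\neq0$ and put $\eta=\lambda g-\varphi\otimes\varphi$. In both cases $\eta$
is nonzero, is annihilated by $\mf r$, and satisfies $\nabla_x\eta=0$ for
$x\in S'$. Its restriction to some hyperplane is definite or zero.

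\emph{Step 6: reduction of the holonomy.}
Let $\mf r'$ be the span of $R(S',S')$. By Step 2, $S'\oplus N$ is integrable.
Hence \eqref{eq:alongN} also holds for sections $x,y$ of $S'$ and $z$ of
$N\oplus S''$. It shows that $\mf r'$ is parallel along $N\oplus S''$.

Let $\mc M$ be the module generated by the sections of $\mf r'$ and their iterated
derivatives along $S'$. By Step 5, $\mc M$ annihilates $\eta$. For $x$ and $z$ as
above we have $R(z,x)=0$, so
\[
  \nabla_z\nabla_x=\nabla_x\nabla_z+\nabla_{[z,x]} .
\]
Induction on the number of derivatives shows that $\mc M$ is stable under all
covariant derivatives. On an open set of maximal rank, it is a parallel
subbundle of the holonomy algebra bundle. Its fiber is thus an ideal of $\mf h$.

This ideal contains nonzero $g$-skew elements, so it contains the simple algebra
$[\mf h,\mf h]$. The algebra $\mf{sl}(m,\HH)$ preserves no nonzero symmetric form.
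The nonzero symmetric forms preserved by $\mf{sp}(p,q)$ have signature $(4p,4q)$
up to sign. Such a form is definite or zero on a hyperplane only if $pq=0$.
\end{proof}

Case (e) starts from the same curvature equations and is excluded in
Appendix~\ref{app:real}.

\section{Conclusion}

In dimension at least nine, the irreducible holonomy of an Amari connection is
of Riemannian, graded, unitary or symplectic type, up to scalars. Every such
type already occurs on a finite sample space. The alternative between $SO(2)$
and $GL^+(2,\R)$ found in \cite{CD} thus has many intermediate cases in higher
dimension, but these cases form an explicit list.

The theorem does not determine the scalar factor in every case, and that factor
is not arbitrary. For example, $SO(m,\CC)$ does not occur by
Proposition~\ref{prop:complex}, whereas $U(1)\cdot SO(m,\CC)$ occurs by
Proposition~\ref{prop:graded}. We have realized $U(p,q)$ but have not decided
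whether $SU(p,q)$ itself occurs for $pq>0$. Nor do we claim a classification for
$n\leq8$, where the affine list has further entries such as split $G_2$ and
$Spin(4,3)$.

\appendix
\section{The real special linear group with complex scalars}
\label{app:real}

\begin{proposition}[Exclusion of the last family]
\label{prop:realtwist}
No statistical manifold has a holonomy algebra as in case (e).
\end{proposition}

\begin{proof}
We use the notation of Section~\ref{subsec:twist}. It suffices to show that
$f\equiv0$, since then $\mf h\subset\mf{gl}(m,\R)$ is reducible.

\emph{Step 1: real and imaginary parts.}
In a local adapted frame write $V=E_\R\oplus JE_\R$ and $a_\pm=a\mp iJa$. The
letters $a,b,c,d$ now denote vectors of $E_\R$. On $E_\R$, the form $f$ is real
and $\gamma=s+i\tau$, with $s$ positive definite and $\tau$ skew. Reality of $R$
gives $\overline{\rho(a,b,c)}=f(a,b)c-\rho(b,a,c)$. Hence
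\begin{equation}
  \rho(a,b,c)=\tfrac12\bigl(f(b,c)a+f(a,b)c-f(a,c)b\bigr)+i\Psi_0(a,b,c),
  \label{eq:rho}
\end{equation}
with $\Psi_0$ real and totally symmetric. The real part of the first identity in
\eqref{eq:gammadelta} is
\begin{equation}
\begin{split}
  &2\tau(\Psi_0(a,b,c),d)-2\tau(\Psi_0(a,d,c),b)\\
  &\qquad=f(b,c)s(a,d)+f(a,b)s(c,d)-f(d,c)s(a,b)-f(a,d)s(c,b).
\end{split}
  \label{eq:realpart}
\end{equation}
Pairing \eqref{eq:star} with $\delta(\cdot,d)$ and using the second identity gives
\begin{equation}
  f(a,b)\delta(c,d)-f(a,c)\delta(b,d)=f(d,b)\delta(c,a)-f(d,c)\delta(b,a).
  \label{eq:KN}
\end{equation}

\emph{Step 2: the form $f$ is everywhere degenerate.}
If $\tau=0$, then \eqref{eq:realpart} with $c=a$ gives
$f(a,\cdot)\wedge s(a,\cdot)=0$. So $f=ks$ for a scalar $k$.

On the open set where $f$ is nondegenerate, \eqref{eq:wedge} gives $\tau=0$.
Contracting \eqref{eq:KN} in $a,b$ with $f^{-1}$ gives
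$(m-2)\delta=-(\tr_f\delta)f$, and hence $\delta=0$. There $g$ is $J$-invariant,
so it is parallel by Lemma~\ref{lem:hermitian}. The closed form $F$ is then a
fixed multiple of $k$ times the K\"ahler form, so $k$ is locally constant.

Each component of this open set is therefore closed as well. If the set were
nonempty, it would be all of $M$ and $\mf h$ would be compact. Thus $f$ is
everywhere degenerate, and $\tau\neq0$ wherever $f\neq0$.

\emph{Step 3: the curvature where $f\neq0$.}
Suppose that $f\neq0$ on an open set. By \eqref{eq:wedge}, $\tau$ has rank two and
$E_0=\ker\tau$ lies in $\ker f$. Let $E_1$ be the plane $s$-orthogonal to $E_0$.
Define $\Lambda:E_\R\to E_1$ by $2\tau(b,\Lambda c)=f(b,c)$. For $d\in E_0$,
equation \eqref{eq:realpart} shows that the $E_1$-component of $\Psi_0(d,a,c)$ is
\[
  s(a,d)\Lambda c+s(c,d)\Lambda a .
\]
By \eqref{eq:rho} and the imaginary part of the first identity in
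\eqref{eq:gammadelta}, the form $s(\Psi_0(\cdot,\cdot,\cdot),\cdot)$ is totally
symmetric whenever one argument lies in $E_0$. It follows that $\Psi_0$ maps
$E_j^3$ into $E_j$ for $j=0,1$, and that
\begin{equation}
  \Psi_0(d,d',a)=s(d,d')\Lambda a,
  \qquad
  \Psi_0(d,a,a')=s(\Lambda a,a')\,d
  \label{eq:blocks}
\end{equation}
for $d,d'\in E_0$ and $a,a'\in E_1$.

On $E_1$, the operator $\Lambda$ is nonzero and $s$-symmetric. It is trace-free
because $f$ is symmetric. So it is invertible, and $\ker f=E_0$. Taking
$c\in E_0$ in \eqref{eq:KN} now gives $\delta(E_0,\cdot)=0$.

Put $\mc F=E_0\oplus JE_0$ and $\mc G=E_1\oplus JE_1$. These spaces are
$g$-orthogonal, and $g|_{\mc F}$ is $J$-invariant. Write $\CC d$ for the real span
of $d$ and $Jd$. For $d\in E_0$, equations \eqref{eq:rho} and \eqref{eq:blocks}
give
\begin{equation}
  R(\mc F,\mc F)\mc G\subset\mc G,
  \qquad
  R(\mc G,\CC d)\mc G\subset\CC d,
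  \qquad
  R(d,Jd)=\tfrac12\Psi_0(d,d,\cdot).
  \label{eq:inclusions}
\end{equation}

\emph{Step 4: derivatives along $\mc F$.}
Write $\nabla=\nabla^0+\beta$. Here $\nabla^0$ has structure algebra
$\mf{gl}(E_0)\oplus\mf{gl}(E_1)\oplus\R J$, and $\beta$ takes values in the
off-diagonal part of $\mf{gl}(E_\R)$.

The distribution $\mc F=\ker F$ is integrable, so $\beta(x)y=\beta(y)x$ on $\mc F$.
For $x,y\in E_0$ this gives $\beta(Jx)y=J\beta(y)x$. The two sides lie in $E_1$
and $JE_1$, so both vanish. Thus $\mc F$ is autoparallel.

For $x,y\in\mc F$ and $a\in E_1$, we now have $C(a,x,y)=-g(y,\beta(x)a)$. The left
side is $J$-invariant in $x,y$, so $\beta(Jx)a=J\beta(x)a$. Again both sides
vanish. Hence $\beta(x)=0$ for every $x\in\mc F$.

By Lemma~\ref{lem:hermitian}, $g$ is parallel on the leaves of $\mc F$. So
$R(d,Jd)$ is skew on $\mc F$. By Step 3 it is also symmetric there, and therefore
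$R(d,Jd)\mc F=0$.

\emph{Step 5: the contradiction.}
Let $X\in\mc G$, $d\in E_0$ and $a\in E_1$. Apply the differential Bianchi
identity for $(X,d,Jd)$ to $a$, and reduce modulo $\mc G+\CC d$. The two
inclusions in \eqref{eq:inclusions} are linear conditions on $R$ that are
invariant under the structure group of $\nabla^0$. Hence the terms containing
$\nabla^0R$ drop out. Since $\beta$ vanishes on $\mc F$, what remains is
\[
  \beta(X)R(d,Jd)a-R(\beta(X)d,Jd)a-R(d,\beta(X)Jd)a-R(d,Jd)\beta(X)a\equiv0 .
\]
The two middle terms lie in $\CC d$, and the last is zero. Thus
$\beta(X)\Lambda a\in\R d$ for every nonzero $d\in E_0$.

Since $\dim E_0\geq2$ and $\Lambda$ is invertible on $E_1$, we get
$\beta(X)E_1=0$. Together with Step 4, this makes $\mc G$ parallel, so all
curvature endomorphisms preserve it. But $R(\mc G,\CC d)\mc G$ is a nonzero
subset of $\CC d$ by \eqref{eq:blocks}. This contradiction proves that
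$f\equiv0$.
\end{proof}

\end{document}
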